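# Total Variation and Smoothed Size of the Cholesky Factor along the Central Path of a Convex Quadratic Program

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is about the Cholesky factors that an interior point method (IPM) computes when it solves the convex quadratic program (QP)

$$(P)\qquad \min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u.$$

Here $Q\in\mathbf R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbf R^{m\times n}$ has rank $m\ge2$. Each iteration factorizes $M=A(Q+D^2)^{-1}A^T=L\Lambda L^T$, with $D$ and $\Lambda$ positive diagonal and $L$ unit lower triangular.

Goldfarb and Scheinberg [10, Theorem 3.3] proved that $L$ is bounded uniformly in $D$. Their earlier papers treat linear programs (LPs) [8] and, near the central path, second-order cone programs [9]. Related bounds for weighted projections were given by Stewart [15] and Todd [16] and, for QP weights, by Forsgren and Sporre [7]. Bounds that hold for all $D$ can be exponentially large, and they do not say how much $L$ moves as the barrier parameter $\mu$ decreases. We strengthen the theorem of [10] in three ways. The second and third assume that (P) is strictly feasible, but they need neither nondegeneracy nor strict complementarity.

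The first is an exact formula for the supremum over all $D$ of each entry of $L$ and $L^{-1}$ (Theorem 3.2). It is a short application of the determinantal method of Ben-Tal and Teboulle [3], and it prepares the other two results.

The second replaces boundedness by bounded variation. Along the entire central path, the total variation of each entry is at most
$$O(n^3\log(n\kappa))$$
times the largest modulus of that entry near the path (Theorem 5.1). The number $\kappa$ is a circuit imbalance that depends only on $A$ and a factorization of $Q$. Hence the variation is bounded independently of $b$, $c$ and $u$. The factor $\log(n\kappa)$ cannot be replaced by a smaller power of itself at the cost of a polynomial in $n$.

The third concerns the size of $L$. Suppose the equality constraints are multiplied once by $T=I+\sigma G$, where $G$ is standard Gaussian. This changes neither the feasible set nor the central path. With probability at least $1-\delta$, all entries of $L$ and $L^{-1}$ are then
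$$O\big(\gamma\, m^2n^3\log(n\kappa)\,\|T\|/(\sigma\delta)\big),$$
simultaneously for all $\mu>0$ and all $D^2$ within a factor $\gamma$ of its central value (Theorem 6.2). We give problems for which this is polynomial in $n$ while the best bound valid for all $D$ is exponential. If instead the entries of $A$, $b$ and a factor of $Q$ are perturbed, $\kappa$ drops out of the bound (Corollary 6.3).

Sankar, Spielman and Teng [14] gave a smoothed analysis of elimination without pivoting for a single matrix. A union bound over iterations would grow with the accuracy required, so we need a description of the whole path. For LP, Vavasis and Ye [17] showed that the path has $O(n^2)$ short curved parts separated by nearly straight ones; see also [5, 12]. We prove the QP version that we need, using the max central path and the polarized segments of [2] and circuit estimates in the spirit of [6]. The asymptotic rate $\sqrt\mu$ that occurs for QP is well known [11], and circuits have recently been applied to separable QP in [4]. We know of no earlier estimates of the second or third kind. They do not cover infeasible IPMs, and we do not analyze rounding errors.

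Section 2 fixes notation, and Section 3 computes the supremum. Section 4 approximates $D^2$ by monomials in $\mu$. Sections 5 and 6 prove the variation bound and the smoothed bounds, and Section 7 contains the examples.

## 2 The Central Path of a Convex QP

Except in Section 3, we assume that $Ax=b$ has a solution with $0<x<u$. A primal-dual point is *feasible* if
$$Ax=b,\qquad A^Ty-Qx+s-\xi=c,\qquad 0\le x\le u,\qquad s,\xi\ge0.$$
The central path consists of the feasible points with $x_is_i=(u_i-x_i)\xi_i=\mu$ for all $i$. It is analytic in $\mu>0$. We write $D^2=H=\operatorname{diag}(h)$, where $h_i=s_i/x_i+\xi_i/(u_i-x_i)$. The central value of $h$ is denoted by $h(\mu)$, and for $\gamma\ge1$ we let
$$\mathcal N_\gamma=\{h:\ \gamma^{-1}h(\mu)\le h\le\gamma h(\mu)\ \text{for some }\mu>0\}.$$
Throughout, $C$ denotes an absolute constant and unmarked norms are Euclidean or spectral.

Fix a factorization $Q=V\Theta V^T$, where $V\in\mathbf R^{n\times k}$, $k\le n$ and $\Theta$ is positive diagonal. A nonzero vector of a subspace is *elementary* if its support is minimal. Let $\kappa$ be the largest ratio between the moduli of two nonzero entries of an elementary vector of the null space of
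$$\hat A=\begin{bmatrix}A&0\\V^T&-I\end{bmatrix},$$
with $\kappa=1$ if this space is trivial. This is the circuit imbalance of [5]. If $\hat A$ is integral, Cramer's rule bounds $\kappa$ by the largest modulus of a subdeterminant. For rational $A$ and $Q$, a rational factorization of $Q$ makes $\log\kappa$ polynomial in their encoding length.

To a feasible point we attach the vectors
$$v=(x,\ u-x,\ V^Tx),\qquad w=(s,\ \xi,\ -\Theta V^Tx).$$
Let $\mathcal I$ index their first $2n$ coordinates and $\mathcal Z$ the last $k$. The diagonal entries of $\Theta$ are denoted by $\theta_j$, $j\in\mathcal Z$. The subspace
$$W=\{(\Delta x,-\Delta x,V^T\Delta x):\ A\Delta x=0\}$$
also has circuit imbalance $\kappa$. For $\Delta\in W$ we have $w^T\Delta=c^T\Delta x$. Thus any two feasible points satisfy $v-v'\in W$ and $w-w'\in W^\perp$. If $\mu$ and $\mu'$ are their average complementarity products, this orthogonality reads
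$$\sum_{i\in\mathcal I}(v_iw_i'+v_i'w_i)+\sum_{j\in\mathcal Z}\theta_j(v_j-v_j')^2=2n(\mu+\mu').\tag{1}$$

The sets $\mathcal N_\gamma$ cover the usual wide neighborhoods. Indeed, let $(v',w')$ be feasible with average product $\mu$ and all products at least $\tau\mu>0$, and let $(v,w)$ be central at $\mu$. By (1), $v_i'\le4nv_i$ and $w_i'\le4nw_i$ for $i\in\mathcal I$. So $w_i'/v_i'$ is within a factor $16n^2/\tau$ of $w_i/v_i$, and $h'\in\mathcal N_{16n^2/\tau}$.

## 3 The Supremum of the Cholesky Factor L

Our starting point is the following result of [10].

**Theorem 3.1** *For fixed $A$ and $Q$, the factor $L$ of $A(Q+H)^{-1}A^T$ is bounded over all $h>0$.*

Let $a_1^T,\dots,a_m^T$ be the rows of $A$. For a set $J$ of row indices, let $S_h$ be the symmetric bilinear form with
$$S_h(a,a)=\min_z\ (a-A_J^Tz)^T(Q+H)^{-1}(a-A_J^Tz).\tag{2}$$
For $p,q\notin J$, the numbers $S_h(a_p,a_q)$ are the entries of the Schur complement of $M_{JJ}$ in $M$. For distinct $p,q\notin J$ define the *multiplier*
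$$\ell(h)=S_h(a_p,a_q)/S_h(a_q,a_q).$$
If $q<p$, then $L_{pq}$ is the multiplier with $J=\{1,\dots,q-1\}$. Also, $-(L^{-1})_{pq}$ is the multiplier with $J=\{1,\dots,p-1\}\setminus\{q\}$. To see this, note that the $p$-th row $z^T$ of $L^{-1}$ satisfies $z_p=1$ and $(Mz)_i=0$ for $i<p$, and eliminate $z_J$. It therefore suffices to study multipliers.

Multiplying $S_h$ by the positive number $\det(Q+H)\det M_{JJ}$ gives
$$\Phi_h(a,a')=(-1)^{|J|+1}\det\begin{bmatrix}Q+H&A_J^T&a'\\A_J&0&0\\a^T&0&0\end{bmatrix}=\sum_{E\subseteq\{1,\dots,n\}}\Phi^E(a,a')\prod_{i\in E}h_i.\tag{3}$$
Here $\Phi^E$ is the same signed determinant with $H=0$ and with the rows and columns in $E$ deleted. In particular, $\Phi_h$ is affine in each $h_i$ separately.

Put $h_i=\tau$ for $i\in E$ and $h_i=1/\tau$ otherwise. Then $\tau^{-|E|}\Phi_h\to\Phi^E$ as $\tau\to\infty$, so each $\Phi^E$ is positive semidefinite. Consequently $\Phi^E(a_q,a_q)=0$ implies $\Phi^E(a_p,a_q)=0$. By (3), $\ell(h)$ is then a convex combination of those ratios $\Phi^E(a_p,a_q)/\Phi^E(a_q,a_q)$ whose denominators are positive. The same limit shows that $\ell$ approaches each of these ratios. This proves the exact form of Theorem 3.1.

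**Theorem 3.2** *Every multiplier, and hence up to sign every subdiagonal entry of $L$ and $L^{-1}$, satisfies*
$$\sup_{h>0}|\ell(h)|=\max\left\{\frac{|\Phi^E(a_p,a_q)|}{\Phi^E(a_q,a_q)}:\ \Phi^E(a_q,a_q)>0\right\}.$$

No smaller bound that depends only on $A$ and $Q$ holds on central paths. Given $h>0$, take $x_i=\sqrt{2/h_i}$, $u=2x$, $b=Ax$ and $c=-Qx$. Then $h=h(1)$.

## 4 Approximating the Scaling Matrix by Monomials

Put $t=\log\mu$ and $\eta(t)=\log h(e^t)$ componentwise, and let a dot denote $d/dt$. We show that $\eta$ is nearly affine outside a few short intervals.

In this section $(v,w)$ is the central point at $\mu$, and $(v^*,w^*)$ is a fixed primal-dual optimal solution. Let $R=\operatorname{diag}(r)$, where $r_i=v_i$ for $i\in\mathcal I$ and $r_j=\sqrt{\mu/\theta_j}$ for $j\in\mathcal Z$. Let $K=7n^2\kappa$.

### 4.1 The size of the coordinates

Consider the following positive monomials in $\mu$:
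$$v_j^*\ \ (j\in\mathcal I,\ v_j^*>0),\qquad \mu/w_j^*\ \ (j\in\mathcal I,\ w_j^*>0),\qquad \sqrt{\mu/\theta_j}\ \ (j\in\mathcal Z).\tag{4}$$
By complementarity there are at most $3n$ of them. They have three possible exponents, so at most $3n^2$ pairs have different exponents. Let $\mathcal C$ be the set of values of $t$ at which the members of such a pair are equal, or $\mathcal C=\{0\}$ if there is no such pair. Then $|\mathcal C|\le3n^2$.

**Lemma 4.1** *There are continuous functions $\psi_i(\mu)$ with $K^{-1}\psi_i\le r_i\le K\psi_i$ such that, on each component of $\mathbf R\setminus\mathcal C$, each $\psi_i$ is one of the monomials (4).*

**Proof.** For $j\in\mathcal Z$ take $\psi_j=r_j$. To treat $\mathcal I$, define
$$\Omega=\{\Delta\in W:\ \Delta_j\ge-v_j^*,\ \ w_j^*\Delta_j\le\mu\ \ (j\in\mathcal I),\quad|\Delta_j|\le r_j\ \ (j\in\mathcal Z)\}.$$
Applying (1) with $(v',w')=(v^*,w^*)$ shows that $v_i^*\le2nv_i$ for $i\in\mathcal I$ and that $(v-v^*)/2n\in\Omega$.

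Conversely, let $\Delta\in\Omega$. From $(w-w^*)^T\Delta=0$, (1) and the Cauchy-Schwarz inequality,
$$\sum_{\mathcal I}w_j\Delta_j=\sum_{\mathcal I}w_j^*\Delta_j+\sum_{\mathcal Z}\theta_j(v_j-v_j^*)\Delta_j\le2n\mu+\sqrt{2n\mu}\sqrt{k\mu}\le4n\mu.$$
Hence $\sum_{\mathcal I}w_j(v_j^*+\Delta_j)\le6n\mu$. All terms of this sum are nonnegative, so
$$\Delta_i\le6nv_i\qquad(\Delta\in\Omega,\ i\in\mathcal I).\tag{5}$$

Fix $i\in\mathcal I$. For an elementary vector $g\in W$ with $g_i=1$, let $\rho_g$ be the least of the following numbers:

- $v_j^*$, for $j\in\mathcal I$ with $g_j<0$;
- $\mu/w_j^*$, for $j\in\mathcal I$ with $g_j>0$ and $w_j^*>0$;
- $r_j$, for $j\in\mathcal Z$ with $g_j\ne0$.

The first list is nonempty by the form of $W$. All nonzero $|g_j|$ lie in $[1/\kappa,\kappa]$. Therefore the largest $\lambda$ with $\lambda g\in\Omega$ lies in $[\rho_g/\kappa,\kappa\rho_g]$. Let $\psi_i$ be the maximum of $v_i^*$ and the finitely many $\rho_g$. Then (5) and $v_i^*\le2nv_i$ give $\psi_i\le6n\kappa v_i$.

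By the conformal decomposition theorem [13], $(v-v^*)/2n$ is a sum of at most $3n$ elementary vectors of $W$ whose nonzero entries have the same signs as the corresponding entries of the sum. Each summand lies in $\Omega$, so its $i$-th entry is at most $\kappa\psi_i$. Thus $v_i\le v_i^*+6n^2\kappa\psi_i\le K\psi_i$.

In particular $\psi_i>0$, so $\psi_i$ is a maximum of minima of the monomials (4). Their order is constant on each component of $\mathbf R\setminus\mathcal C$, which proves the last assertion. □

### 4.2 The derivative of the path

Let $P$ be the orthogonal projector onto $R^{-1}W$, and let $\bar e$ be the indicator vector of $\mathcal I$. Differentiating $v_iw_i=\mu$ for $i\in\mathcal I$, and $w_j=-\theta_jv_j$ for $j\in\mathcal Z$, gives $R^{-1}\dot v+R\dot w/\mu=\bar e$. The two terms lie in $R^{-1}W$ and in its orthogonal complement. Hence
$$\pi\equiv R^{-1}\dot v=P\bar e,\qquad\|\pi\|\le\sqrt{2n}.$$
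Since $h_i=\mu(v_i^{-2}+v_{n+i}^{-2})$, we have, for $\{j,j'\}=\{i,n+i\}$,
$$\dot\eta_i=1-2\big[(1-\vartheta)\pi_j+\vartheta\pi_{j'}\big],\qquad\vartheta=\frac{v_j^2}{v_j^2+v_{j'}^2}\le\frac{v_j}{2v_{j'}}.\tag{6}$$
It follows that
$$\|\dot\eta\|_1\le5n,\qquad\|\dot\eta\|_\infty\le4\sqrt n.\tag{7}$$

We also use the standard estimate
$$|P_{ij}|\le\kappa\min\{r_i/r_j,\ r_j/r_i\}.\tag{8}$$
To verify it, let the columns of $F$ be a basis of $W$, so that $RPR^{-1}=F(F^TR^{-2}F)^{-1}F^TR^{-2}$. By [3], this is a convex combination of the matrices $FF_S^{-1}I_S$, where $F_S$ is a nonsingular square submatrix formed by rows of $F$ and $I_S$ consists of the corresponding rows of $I$. The $j$-th column of such a matrix is zero or is an elementary vector with $j$-th entry 1. So $|P_{ij}|\le\kappa r_j/r_i$, and (8) follows by symmetry.

**Lemma 4.2** *For each component of $\mathbf R\setminus\mathcal C$ there is a vector $\beta\in\{-1,0,1\}^n$ such that, on that component,*
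$$\|\dot\eta(t)-\beta\|_\infty\le9K^3e^{-d/2},\qquad d=\operatorname{dist}(t,\mathcal C).$$

**Proof.** Let $\alpha_i\in\{0,\frac12,1\}$ be the exponent of $\psi_i$ on the component. Put $\Gamma=\operatorname{diag}(\alpha)$ and $\epsilon=K^2e^{-d/2}$. Monomials with different exponents meet at a point of $\mathcal C$, so Lemma 4.1 gives
$$r_j/r_i\le\epsilon\qquad\text{whenever }\alpha_i\ne\alpha_j\text{ and }\psi_j\le\psi_i.\tag{9}$$
By (8), every entry of $P\Gamma-\Gamma P$ has modulus at most $\kappa\epsilon$.

Let $(v',w')$ be the central point at $t-d$, which lies in the closure of the component. Put
$$f=R^{-1}(v-v'),\qquad\bar f=R(w-w')/\mu.$$
Then $Pf=f$ and $P\bar f=0$. For $j\in\mathcal Z$ we have $\bar f_j=-f_j$. For $i\in\mathcal I$ we have $f_i=1-v_i'/v_i$ and $\bar f_i=1-w_i'/w_i$. Dividing (1) by $\mu$ shows that $\|f\|_\infty,\|\bar f\|_\infty\le4n$.

For $i\in\mathcal I$, Lemma 4.1 gives
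$$v_i'/v_i\le K^2e^{-\alpha_id},\qquad w_i'/w_i\le K^2e^{-(1-\alpha_i)d}.$$
Thus $|\alpha_if_i-\alpha_i|\le\epsilon$. Moreover, the vector $\zeta=\bar e-\Gamma f-(I-\Gamma)\bar f$ vanishes on $\mathcal Z$ and has entries of modulus at most $\epsilon$ on $\mathcal I$. Applying $P$, we obtain
$$\pi=P\Gamma(f-\bar f)+P\zeta=\Gamma f+(P\Gamma-\Gamma P)(f-\bar f)+P\zeta.$$
Therefore, for $i\in\mathcal I$,
$$|\pi_i-\alpha_i|\le(1+24n^2\kappa+\sqrt{2n})\,\epsilon\le4K\epsilon.$$

In (6), label the indices so that $\psi_j\le\psi_{j'}$ on the component, and set $\beta_i=1-2\alpha_j$. By (9), $2\vartheta|\alpha_j-\alpha_{j'}|\le\epsilon$. Hence $|\dot\eta_i-\beta_i|\le8K\epsilon+\epsilon\le9K\epsilon$. □

Set $\omega=2\log(36n^2K^3)=O(\log(n\kappa))$. We call the intervals $[t_0-\omega,t_0+\omega]$, $t_0\in\mathcal C$, *short*. The components of the complement of their union are *long*.

On a long interval, Lemma 4.2 gives $\|\dot\eta-\beta\|_\infty\le e^{-(d-\omega)/2}/(4n^2)$. Let $\hat\eta(t)=\eta^0+\beta t$ agree with $\eta$ at the midpoint of the interval. If the interval is unbounded, choose $\eta^0$ so that $\eta-\hat\eta\to0$ at its infinite end. Integrating from $t$ in the direction of increasing $d$ gives $\|\eta-\hat\eta\|_\infty\le e^{-(d-\omega)/2}/(2n^2)$. We have obtained the following description.

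**Lemma 4.3** *The real line is covered by at most $3n^2$ short intervals, each of length $2\omega$, and at most $3n^2+1$ long intervals. On each long interval there is a function $\hat\eta(t)=\eta^0+\beta t$, with $\beta\in\{-1,0,1\}^n$, such that*
$$\|\eta-\hat\eta\|_\infty\le\frac12,\qquad\int\|\dot\eta-\beta\|_\infty\,dt\le\frac1{n^2},\qquad\int\|\eta-\hat\eta\|_\infty\,dt\le\frac2{n^2}.$$

Substitute $h=e^{\hat\eta}$ in (3). The exponents $\sum_{i\in E}\beta_i$ lie among $n+1$ consecutive integers, so
$$\Phi_{e^{\hat\eta(t)}}=\mu^{l_0}\sum_{l=0}^n\mu^l\,\Psi_l,\tag{10}$$
where $l_0$ is an integer and the $\Psi_l$ are positive semidefinite forms that do not depend on $\mu$.

## 5 Bounded Variation of the Cholesky Factor L

Since the central path is algebraic, Theorem 3.1 already implies that the variation of $L$ is finite for each fixed problem. The next theorem shows that the variation exceeds the size of $L$ only by a factor polynomial in $n$ and $\log\kappa$.

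**Theorem 5.1** *Let (P) be strictly feasible, let $\ell$ be an off-diagonal entry of $L$ or $L^{-1}$, and let $B=\sup\{|\ell(h)|:h\in\mathcal N_4\}$. Then*
$$\int_0^\infty\left|\frac{d}{d\mu}\ell(h(\mu))\right|d\mu\le Cn^3\log(n\kappa)\,B.$$
*In particular, by Theorem 3.2, the total variation is bounded independently of $b$, $c$ and $u$.*

**Proof.** We may take $\ell$ to be a multiplier. Write $\phi(\eta)=\ell(e^\eta)$. We first bound the derivatives of $\phi$ at any point $\eta^\circ$ within $\ell_\infty$-distance $\frac12$ of the curve $\eta(\cdot)$.

For $z\in[-1,1]^n$, the point with coordinates $h_i=e^{\eta_i^\circ}(1+z_i/2)$ lies in $\mathcal N_4$, because $2e^{1/2}<4$. By (3), $\ell=f_1(z)/f_0(z)$, where $f_0$ and $f_1$ are affine in each $z_i$. On the cube, $f_0>0$ and $|f_1|\le Bf_0$. Normalize so that $f_0(0)=1$.

For a function $f$ that is affine in each variable, the derivative at $0$ with respect to a set $S$ of distinct variables is the average of $f(z)\prod_{i\in S}z_i$ over the vertices of the cube. Pure second derivatives vanish. So the first and second derivatives of $f_0$ at $0$ have modulus at most 1, and those of $f_1$ have modulus at most $B$. Differentiating $f_1=\ell f_0$ bounds the first derivatives of $\ell$ in $z$ by $2B$ and the second by $6B$. Since $z_i=2(e^{\eta_i-\eta_i^\circ}-1)$,
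$$|\partial_i\phi(\eta^\circ)|\le4B,\qquad|\partial_i\partial_j\phi(\eta^\circ)|\le28B.\tag{11}$$

By (7) and (11), the short intervals together contribute at most $3n^2\cdot2\omega\cdot20nB$ to the variation.

On a long interval, (11) holds on the segment between $\eta(t)$ and $\hat\eta(t)$. Hence
$$\left|\frac d{dt}\phi(\eta)-\frac d{dt}\phi(\hat\eta)\right|\le4nB\|\dot\eta-\beta\|_\infty+28n^2B\|\eta-\hat\eta\|_\infty.$$
By Lemma 4.3, the integral of the right-hand side is at most $60B$.

By (10), $\phi(\hat\eta)$ is a ratio of two polynomials in $\mu$ of degree at most $n$. Unless it is constant, it takes each value at most $n$ times. Its values on the interval lie in $[-B,B]$, so its variation there is at most $2nB$. The total variation is therefore at most
$$\big[120n^3\omega+(3n^2+1)(2n+60)\big]B.\qquad\square$$

## 6 Smoothed Bounds on the Cholesky Factor L

### 6.1 Mixing the constraints

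Fix a strictly feasible problem with constraints $A_0x=b_0$, and let $A=TA_0$ and $b=Tb_0$. Neither $h(\mu)$ nor $\kappa$ depends on the nonsingular matrix $T$. We take $T$ to be random, with density proportional to
$$|\det T|^\lambda\exp\big(-\|T-\bar T\|_F^2/2\sigma^2\big),\qquad\lambda\ge0,\ \sigma>0,\tag{12}$$
where $\bar T$ is arbitrary. The case $\lambda=0$, $\bar T=I$ is $T=I+\sigma G$. Positive values of $\lambda$ are needed in Subsection 6.2. Let $T_q^T$ denote the $q$-th row of $T$.

**Lemma 6.1** *Conditionally on the other rows of $T$, the density of $z^TT_q$ is at most $2/\sigma$ for every unit vector $z$.*

**Proof.** Let $\zeta$ be the coordinate of $T_q$ normal to the other rows. It is independent of the remaining coordinates, which are Gaussian with covariance $\sigma^2I$. With a suitable orientation, its density is $f(\zeta)\propto|\zeta|^\lambda e^{-(\zeta-\zeta_0)^2/2\sigma^2}$ with $\zeta_0\ge0$.

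The maximum of $f$ is attained at a point $\zeta_1\ge\zeta_0$ with $\zeta_1(\zeta_1-\zeta_0)=\lambda\sigma^2$. Thus $\zeta_1^2\ge\lambda\sigma^2$, and $(\log f)''\ge-2/\sigma^2$ to the right of $\zeta_1$. Hence
$$1\ge f(\zeta_1)\int_0^\infty e^{-s^2/\sigma^2}ds,$$
that is, $f\le2/(\sigma\sqrt\pi)$. One of the two components of $z$, normal or tangential, has length at least $1/\sqrt2$. So the density of $z^TT_q$ is at most $2\sqrt2/(\sigma\sqrt\pi)<2/\sigma$. □

**Theorem 6.2** *Fix a strictly feasible problem, let $T$ have density (12), and let $0<\delta<1$. With probability at least $1-\delta$, the following holds for all $\gamma\ge1$ and all $h\in\mathcal N_\gamma$. Every off-diagonal entry of the factor $L$ of $TA_0(Q+H)^{-1}A_0^TT^T$, and of $L^{-1}$, has modulus at most*
$$\frac{C\gamma\,m^2n^3\log(n\kappa)\,\|T\|}{\sigma\delta}.$$

**Proof.** Fix a multiplier, with indices $J,p,q$. We first replace the path by a finite list of forms.

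On each short interval choose a grid of spacing at most $1/(4\sqrt n)$, and list the forms $\Phi_{h(e^t)}$ at the grid points. For each long interval, list the $n+1$ forms in (10). This gives positive semidefinite forms $\Psi_1,\dots,\Psi_\nu$, where
$$\nu\le3n^2(8\omega\sqrt n+2)+(3n^2+1)(n+1)\le Cn^3\log(n\kappa).$$
They depend on $T$ only through the rows in $J$.

Let $h\in\mathcal N_\gamma$. By (7) and Lemma 4.3, there is a vector $\hat h$ with $\hat h/(2\gamma)\le h\le2\gamma\hat h$ for which $S_{\hat h}$ is a nonnegative combination of the $\Psi_l$. The matrices $Q+H$ and $Q+\hat H$ are within a factor $2\gamma$ of each other in the semidefinite order. By (2), so are $S_h$ and $S_{\hat h}$. The Cauchy-Schwarz inequality now gives
$$\ell(h)^2\le\frac{S_h(a_p,a_p)}{S_h(a_q,a_q)}\le4\gamma^2\,\frac{S_{\hat h}(a_p,a_p)}{S_{\hat h}(a_q,a_q)}.\tag{13}$$

Condition on all rows of $T$ except the $q$-th. Let $\lambda_l$ be the largest eigenvalue of the form $\Psi_l(A_0^T\,\cdot\,,A_0^T\,\cdot\,)$ on $\mathbf R^m$, and let $z_l$ be a corresponding unit eigenvector. By Lemma 6.1, except with probability $4\nu\epsilon/\sigma$, we have $|z_l^TT_q|\ge\epsilon$ for every $l$. In that case
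$$\Psi_l(a_p,a_p)\le\lambda_l\|T\|^2\le(\|T\|/\epsilon)^2\,\Psi_l(a_q,a_q)\qquad(l=1,\dots,\nu).$$
These inequalities pass to nonnegative combinations. So (13) gives $|\ell(h)|\le2\gamma\|T\|/\epsilon$ for all $\gamma$ and all $h\in\mathcal N_\gamma$.

Finally, take $\epsilon=\sigma\delta/(4\nu m^2)$ and sum the failure probabilities over the $m(m-1)$ multipliers that occur in $L$ and $L^{-1}$. □

The proof does not require the Hessian in $M$ to be the one that defines the path. It therefore applies to any fixed positive semidefinite $Q'$ and to $Q'+gg^T$, for a fixed vector $g$. If their factors are $L'$ and $L''$, the product-form factor of [10, Theorem 4.2] is $\tilde L=(L')^{-1}L''$. With probability at least $1-2\delta$, its entries on $\mathcal N_\gamma$ are at most $m$ times the square of the larger of 1 and the bound above.

### 6.2 Perturbing the data

We now turn to the usual model of smoothed analysis, in which the constraints are not premultiplied.

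**Corollary 6.3** *Fix $c$ and $u$. Obtain $A$, $b$ and $V\in\mathbf R^{n\times k}$, $k\le n$, by adding independent $N(0,\sigma^2)$ variables to the entries of arbitrary $\bar A$, $\bar b$ and $\bar V$, where $0<\sigma\le1$. Let $Q=VV^T$, $0<\delta<1$ and*
$$\varrho=1+\|[A,b]\|+\|V\|,\qquad\chi=n+\log\frac{\varrho}{\sigma\delta}.$$
*Outside an event of probability at most $2\delta$, the following holds whenever (P) is strictly feasible. For all $\gamma\ge1$, the entries of $L$ and $L^{-1}$ on $\mathcal N_\gamma$ have modulus at most $C\gamma m^2n^3\varrho\chi/(\sigma\delta)$. The total variation of each entry along the central path is at most $Cm^2n^6\varrho\chi^2/(\sigma\delta)$.*

**Proof.** Almost surely $[A,b]=T'[I,Y]$ with $T'$ nonsingular. The Jacobian of this change of variables is $|\det T'|^{n+1-m}$. Put
$$T=T'(I+YY^T)^{1/2},\qquad[A_0,b_0]=(I+YY^T)^{-1/2}[I,Y].$$
The rows of $[A_0,b_0]$ are orthonormal, so $\|T\|=\|[A,b]\|$. Conditionally on $Y$ and $V$, the matrix $T$ has density (12) with $\lambda=n+1-m$ and $\bar T=[\bar A,\bar b][A_0,b_0]^T$. Strict feasibility, the path and $\kappa$ are determined by $Y$ and $V$. Thus Theorem 6.2 applies conditionally, and it remains to bound $\kappa$.

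Let $F=[A^T,V]^T$. If $g$ is an elementary null vector of $\hat A$ with $g_j=1$, then its other nonzero entries are entries of $-\hat B^{-1}\hat Ae_j$ for some basis matrix $\hat B$ of $\hat A$. After permutations,
$$\hat B=\begin{bmatrix}F_1&0\\F_2&-I\end{bmatrix},$$
where $F_1$ and $F_2$ are submatrices of $F$ and $F_1$ is square. Hence $\kappa\le\varrho^2(1+\max\|F_1^{-1}\|)$, the maximum being over the at most $8^n$ square submatrices of $F$.

By [14, Theorem 3.3], an arbitrary square matrix of order at most $n$, perturbed by independent $N(0,\sigma^2)$ entries, has an inverse of norm at least $s$ with probability at most $2.35\sqrt n/(s\sigma)$. A union bound gives $\log(n\kappa)\le C\chi$ with probability at least $1-\delta$. Theorems 6.2 and 5.1 now give the two assertions. □

## 7 Examples

The first example shows that Theorem 6.2 can be exponentially stronger than every bound that holds for all $D$.

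**Example 7.1** Let $k\ge2$ and $n=2k+1$, with variables $x_0$ and $x_i,x_i'$ for $1\le i\le k$. Define $V$ and $A_0$ by
$$(V^Tx)_i=x_i+x_i'-x_0,\qquad A_0x=\Big(\sum_{i=1}^k2^{-i}(x_i-x_i'),\ x_0\Big)^T,$$
and let $Q=VV^T$.

Let $g$ be any $0$–$1$ vector with $g_0=1$ and $g_i+g_i'=1$ for all $i$. Put $h=\tau$ on the support of $g$ and $h=1$ elsewhere. At $\tau=0$ the null space of $Q+H$ is spanned by $g$. Hence $\tau(Q+H)^{-1}\to gg^T/g^Tg$ as $\tau\to0$. For $A=TA_0$ this gives
$$L_{21}\to\frac{T_{21}z+T_{22}}{T_{11}z+T_{12}},\qquad z=\sum_i2^{-i}(g_i-g_i'),$$
provided that the denominator is nonzero. As $g$ varies, $z$ runs through all odd multiples of $2^{-k}$ in $(-1,1)$.

Suppose that $\|T-I\|\le\frac14$. The denominator has a root in $[-\frac13,\frac13]$. At the next value of $z$ to the right of this root, the denominator lies in $(0,\frac54\cdot2^{1-k}]$ and the numerator is at least $\frac12$. Thus, for every such $T$,
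$$\sup_{h>0}|L_{21}|\ge2^k/5.$$

On the other hand, multiplying the first row of $A_0$ by $2^k$ makes $\hat A$ integral, and Hadamard's inequality gives $\kappa\le4^k$. Take $T=I+G/100$. By Markov's inequality, $\|T-I\|\le\frac14$ with probability at least $0.99$. Fix any strictly feasible choice of $b_0$, $c$ and $u$. With probability at least $0.99-\delta$, the supremum over all $h$ is exponential in $n$, while Theorem 6.2 gives $|L_{21}|=O(\gamma n^4/\delta)$ on $\mathcal N_\gamma$.

The second example shows that the logarithm in Theorem 5.1 is needed. It adapts the winding central paths of Allamigeon, Benchimol, Gaubert and Joswig [1].

**Example 7.2** Let $k\ge1$, $n=5k+4$, $N=2^{k+4}n$ and $Q=0$. We minimize $x_0$ over nonnegative variables subject to
$$x_k+z_k-x'=0,\qquad x_k-x''=0,$$
$$x_{j+1}\le x_j,\qquad x_{j+1}\le z_j,\qquad N^{2^{k-j-1}}z_{j+1}\le x_j+z_j\qquad(0\le j<k).$$
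The inequalities are written with slack variables, and the two displayed equations are the first two rows of $A$. The upper bounds are $1$ for $x_0$, $1/(2n+1)$ for $z_0$ and $4$ for all other variables. The problem is strictly feasible, and no variable exceeds 2 at a feasible point.

For the central point $v$ and any feasible $\bar v$, the identity $w^T(\bar v-v)=\bar x_0-x_0(\mu)$ gives
$$\sum_{i\in\mathcal I}\bar v_i/v_i=2n+(\bar x_0-x_0(\mu))/\mu.\tag{14}$$
Taking $\bar x_0=1$ and $\bar x_0=0$ shows that $x_0(1)\ge1/(2n+1)$ and $x_0(\mu)\le2n\mu$.

Now set $\bar x_0=x_0(\mu)$, $\bar z_0=1/(2n+1)$ and
$$\bar x_{j+1}=\min\{\bar x_j,\bar z_j\},\qquad\bar z_{j+1}=N^{-2^{k-j-1}}(\bar x_j+\bar z_j).$$
These values define a feasible point, and by induction they dominate the central values $x_j(\mu)$ and $z_j(\mu)$. By (14), they exceed those values by a factor of at most $2n$.

The numbers $\phi_j=\log_N(\bar z_j/\bar x_j)$ satisfy
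$$\phi_{j+1}=|\phi_j|-2^{k-j-1}+\epsilon_j,\qquad0\le\epsilon_j\le\log_N2.$$
Without the terms $\epsilon_j$, this recursion sends $\phi_0=0,2,4,\dots,2^k$ to values $\phi_k=\pm1$ of alternating sign. Those terms change $\phi_k$ by at most $k\log_N2$. As $\mu$ decreases from 1 to 0, $\phi_0$ passes through all the listed values. At these points $z_k(\mu)/x_k(\mu)$ is within a factor $2^{k+1}n=N/8$ of $N^{\pm1}$. It is therefore alternately at least $8$ and at most $1/8$.

For every $h>0$,
$$L_{21}=\frac{h_{x_k}^{-1}}{h_{x_k}^{-1}+h_{z_k}^{-1}+h_{x'}^{-1}}\in(0,1).$$
On the central path, $\mu/h_i\in[v_i^2/2,v_i^2]$ for each of these three variables. Hence $L_{21}$ is alternately at most $1/32$ and at least $1/5$. Its variation is at least $2^k/12$, although $B\le1$.

Hadamard's inequality gives $\kappa\le2^{3k+2}N^{2^k}$, so $\log(n\kappa)=O(n2^k)$. The variation is thus at least a constant multiple of $\log(n\kappa)/n$, and it is exponential in $n$. Consequently, for no $\epsilon\in(0,1]$ can the factor $n^3\log(n\kappa)$ in Theorem 5.1 be replaced by a polynomial in $n$ times $(\log(n\kappa))^{1-\epsilon}$. We do not claim that the powers of $m$ and $n$ in our bounds are best possible.
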